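\documentclass[12pt]{article}
\usepackage[a4paper,left=2.4cm,right=2.3cm,top=2cm,bottom=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Separating Power Homotopy from Fixed-Radius Smoothing and Classical Homotopy on Rough Gaussian Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GS-PowerHP maximizes a black-box function $f$ by climbing the Gaussian smoothing of $e^{Nf}$ while the smoothing radius decays. We determine what the decay and the power $N$ each contribute on a standard multiscale model: a concave paraboloid plus a fractional Brownian or Mat\'ern field of index $H\in(0,1)$, in a fixed dimension $d$. With suitable hyper-parameters, normalized GS-PowerHP locates the global maximizer to within $\eps$ using a number of evaluations polylogarithmic in $1/\eps$.

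We then consider all methods that sample Gaussian batches with at most $k$ distinct radii and compare values only within a batch. For $H\ge1/2$ and fixed $k$, their optimal cost is $\eps^{-\theta/k+o(1)}$, where $1/\theta=1/d+1/(2-2H)$. For every $H$, they need order $\log(1/\eps)/\log\log(1/\eps)$ radii to reach polylogarithmic cost. Finally, we consider homotopies that shrink the radius by bounded factors and ascend the exact surrogate to a local maximizer at each radius. Their threshold power is $\eps^{-H+o(1)}$. Almost surely, no such homotopy with a fixed power, or with no power transform, converges to the global maximizer from any starting point.
\end{abstract}

\section{Introduction}
Gaussian homotopy replaces a non-convex objective $f:\R^d\to\R$ by $f_\sigma(\mu):=\E f(\mu+\sigma Z)$, where $Z\sim\mathcal N(0,I_d)$, and follows a maximizer of $f_\sigma$ as the radius $\sigma$ shrinks \cite{BZ,MF,Hazan}. The method GS-PowerOpt of Xu \cite{XuOpt} keeps $\sigma$ fixed and transforms the objective first. Its surrogate is
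\[
F_{N,\sigma}(\mu):=\E\, e^{Nf(\mu+\sigma Z)} .
\]
GS-PowerHP \cite{XuHP} uses both devices and outperforms each of them in experiments. That paper proposes to view the smoothing radius as a computational resource.

The theory in \cite{XuHP} compares upper bounds on the time needed to make $\nabla F_{N,\sigma}$ small. This leaves the main question open. Is there a natural class of objectives that the combination solves with few evaluations, and on which each ingredient alone provably fails? For a large power, the exact surrogate points to the global maximizer even at a fixed radius \cite{XuOpt}. A lower bound for fixed radii therefore has to count evaluations. It should also survive any choice of power, step sizes and update rule.

We answer the question for Gaussian landscapes that are rough at every scale, with index $H\in(0,1)$ (Assumption \ref{ass}). The dimension $d$ is fixed. The goal is a point within distance $\eps$ of the global maximizer $x^*$, and we write
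\[
n:=\lceil\log_2(1/\eps)\rceil+5 .
\]

\textbf{Contributions.} We prove three theorems about these landscapes.
\begin{enumerate}
\item We find the trade-off between radii and evaluations for methods that compare values only within a Gaussian batch (Theorem \ref{thm:radii}). With a fixed number $k$ of radii, the optimal cost is $\eps^{-\Theta(1/k)}$. For $H\ge1/2$ we obtain the exact exponent. In the Brownian case $H=1/2$ the cost is
\[
\eps^{-\frac{d}{(d+1)k}+o(1)} .
\]
\item We show that exact ascent homotopies with bounded ratios between consecutive radii have threshold power $N=\eps^{-H+o(1)}$ (Theorem \ref{thm:power}). Almost surely, all classical homotopies of this kind fail to converge to $x^*$.
\item We show that normalized GS-PowerHP, with a large power and geometrically decaying radii and steps, succeeds with $O(n^{1+d/H}\log n)$ evaluations (Theorem \ref{thm:hp}). Normalized GS-PowerOpt needs $2^{\Omega(n)}$.
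\end{enumerate}

\textbf{Novelty.} The negative results rest on two facts.
\begin{enumerate}
\item With $Q$ evaluations, a radius $\sigma$ is informative only about length scales between roughly $\sigma Q^{-1/d}$ and $\sigma Q^{1/\min\{1,2-2H\}}$, however the batches are placed.
\item At many scales, the global maximum of a rough landscape is a thin spike inside a bowl. Smoothing erases the spike, and the bowl then keeps every ascent path out.
\end{enumerate}

\section{Related Works}
Guarantees for classical homotopy are given in \cite{MF,Hazan,Iwakiri}. Smoothing an exponential of the objective appears in molecular conformation \cite{Wu}. Variants of it are analyzed in \cite{XuOpt,XuHP,XuProg,Jang,Gal,Fornasier}. Yi, Pan, Shi and Qu \cite{Yi} quantify the tension between coverage and bias as the radius varies, and prove convergence guarantees. To our knowledge, none of these works gives a lower bound in terms of the number of radii. It is well known that smoothing can miss a narrow peak, and that the optimizer of $f_\sigma$ can jump as $\sigma$ varies (see, e.g., \cite{Jo}). Theorem \ref{thm:power} shows that on rough landscapes such an obstruction is typical and blocks all ascent runs at once.

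For one-dimensional Brownian motion, adaptive search attains every polynomial rate \cite{Calvin}, and Grill, Valko and Munos \cite{Grill} need only $O(n^2)$ evaluations with an optimistic tree search in the style of \cite{Munos}. Theorem \ref{thm:hp} does not improve their bound in that case. It covers all $d$ and $H$, for a method that keeps a single iterate.

Our proofs borrow three ideas. Extracting independent bumps from a Gaussian field is a form of local nondeterminism \cite{Pitt}. Lemma \ref{lem:iso} is a multiscale relative of the isolation lemma and of winner-gap estimates \cite{MVV,BV}. Lemma \ref{lem:flat} uses the plane-wave decomposition behind the turning bands method \cite{Matheron}.

\section{The Landscapes and the Method}
\begin{assumption}\label{ass}
The objective is $f(x)=X(x)-|x|^2$. Here $X$ is a continuous centered Gaussian field on $\R^d$ with $X(0)=0$ and
\[
\E(X(x)-X(y))^2=\int|e^{i\omega\cdot x}-e^{i\omega\cdot y}|^2S(\omega)\,d\omega .
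\]
The density $S$ is even and, for some $H\in(0,1)$ and $C_0\ge1$, satisfies
\[
C_0^{-1}(1+|\omega|)^{-d-2H}\le S(\omega)\le C_0|\omega|^{-d-2H}.
\]
\end{assumption}

This covers L\'evy's fractional Brownian fields and, up to an additive constant, Mat\'ern fields of smoothness $H$. Brownian-type fields with parabolic drift also arise as local limits of discontinuous empirical criteria, such as the one defining the maximum score estimator \cite{KP}. Almost surely $f$ tends to $-\infty$ at infinity and has a unique maximizer $x^*$ \cite[Lemma 2.6]{KP}.

Probabilities refer to both $f$ and the algorithm. Constants $C,c>0$ may change from line to line. They depend only on $d,H,C_0$ and on the parameters $\delta,\eta,\beta$ of the statement at hand. We always take $\eps$ small in terms of these quantities.

Normalized GS-PowerHP is the variant used in the experiments of \cite{XuHP}. At iteration $t$ it draws $x_1,\dots,x_K$ independently from $\mathcal N(\mu_t,\sigma_{t+1}^2I_d)$, where $\sigma_t=\sigma_0\beta^t$, and sets
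\begin{equation}\label{eq:hp}
\mu_{t+1}=\mu_t+\alpha_t\frac{\hat g_t}{|\hat g_t|},\qquad
\hat g_t=\frac1K\sum_{i=1}^K(x_i-\mu_t)e^{Nf(x_i)} .
\end{equation}
If $\hat g_t=0$, any unit direction may be used. Normalized GS-PowerOpt is the case $\beta=1$.

\section{Analysis on the Number of Smoothing Radii}
The update \eqref{eq:hp} does not change when a constant is added to all values in one batch. We study every method with this property.

\begin{definition}
A \emph{batch query} $(\mu,\sigma,K)$ draws $K\ge1$ independent points $x_i\sim\mathcal N(\mu,\sigma^2I_d)$. It returns the points and the differences $f(x_i)-f(x_1)$, and costs $K$ evaluations. A \emph{$k$-radius method} chooses batch queries adaptively, uses at most $k$ distinct radii in each execution, and outputs a point $\hat x$. Its memory, randomness and computation are unrestricted.

Let $Q_k(\eps)$ be the least evaluation budget with which such a method achieves $\P(|\hat x-x^*|\le\eps)\ge1/2$. Let $Q_k^{\rm re}(\eps)$ be the same quantity \emph{with reuse}: if $\mu$ is an earlier sample drawn with the same radius, it is added to the batch for free.
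\end{definition}

Normalized GS-PowerOpt is a $1$-radius method. So is any method that moves according to softmax weights or ranks of fresh samples at a fixed radius. Reuse allows elitist selection. Some restriction on comparisons between batches is unavoidable, since otherwise one tiny radius would imitate arbitrary point evaluations. Put
\[
\gamma:=\min\{1,2-2H\},\qquad
\theta:=\Big(\frac1d+\frac1{2-2H}\Big)^{-1},\qquad
\theta_-:=\Big(\frac1d+\frac1\gamma\Big)^{-1}.
\]
Thus $\theta_-=\theta$ when $H\ge1/2$.

\begin{theorem}\label{thm:radii}
Under Assumption \ref{ass}, fix $\eta\in(0,1)$. For all sufficiently small $\eps$ and all $k\ge1$,
\[
n^{-12}\eps^{-(1-\eta)\theta_-/k}\le Q^{\rm re}_k(\eps)\le Q_k(\eps)\le n^C\eps^{-\theta/k},
\qquad
Q^{\rm re}_k(\eps)\le n^C\eps^{-\theta_-/k}.
\]
\end{theorem}

\begin{corollary}\label{cor:radii}
Under Assumption \ref{ass}, the following hold as $\eps\to0$.
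\begin{enumerate}
\item For fixed $k$, $Q_k(\eps)=\eps^{-\theta/k+o(1)}$ if $H\ge1/2$, and $Q_k^{\rm re}(\eps)=\eps^{-\theta_-/k+o(1)}$ for every $H$.
\item For $k=k(\eps)$, we have $Q_k(\eps)\le n^{O(1)}$ if and only if $k=\Omega(n/\log n)$.
\item Run normalized GS-PowerOpt with any radius, power, batch size, starting point and learning rates, all chosen independently of $f$. With probability $1-O(\eps^c)$, no iterate produced within the first $\eps^{-c}$ evaluations lies within $\eps$ of $x^*$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part 3 shows that returning the iterate with the best value, as in \cite{XuHP}, does not remove the separation. The lower bounds do not cover the unnormalized update, which uses absolute values of $f$, or estimators that evaluate $f$ at a freely chosen center.
\end{remark}

\section{Analysis on the Role of the Power}
We now give the homotopy many radii and exact access to its surrogate. Let $U_{N,\sigma}:=F_{N,\sigma}$ for $N>0$. Let $U_{0,\sigma}:=f_\sigma$, which is the classical surrogate.

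\begin{definition}
Fix $\beta\in(0,1)$. An \emph{ascent run with power $N$} is a sequence $(\mu_t,\sigma_t)_{t\ge0}$ such that, for each $t\ge1$:
\begin{itemize}
\item $\beta\sigma_{t-1}\le\sigma_t\le\sigma_{t-1}$;
\item $\mu_t$ is a local maximizer of $U_{N,\sigma_t}$;
\item $U_{N,\sigma_t}$ is nondecreasing along some continuous path from $\mu_{t-1}$ to $\mu_t$.
\end{itemize}
The starting point, the radii and the paths may be chosen with full knowledge of $f$.
\end{definition}

\begin{theorem}\label{thm:power}
Under Assumption \ref{ass}, fix $\eta,\beta\in(0,1)$.
\begin{enumerate}
\item With probability at least $1-C\eps^c$, every ascent run with $0\le N\le\eps^{-(1-\eta)H}$ and $\sigma_0\ge\eps^{1-\eta}$ has $|\mu_t-x^*|>\eps$ whenever $\sigma_t\le\eps$.
\item With probability at least $1-C/n$, every ascent run with $N\ge n^6\eps^{-H}$ and $(\mu_0,\sigma_0)=(0,1)$ has $|\mu_t-x^*|\le\eps$ at the first $t$ with $\sigma_t\le\eps$.
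\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:as}
Under Assumption \ref{ass}, almost surely no ascent run with $\sigma_t\to0$ converges to $x^*$, for any fixed power $N\ge0$ and any initial point and radius.
\end{corollary}

\begin{remark}
The statements hold for all runs simultaneously, so restarts do not help. They do not cover noisy or long steps that cross valleys.
\end{remark}

\section{Convergence Analysis of GS-PowerHP}
With both ingredients, finitely many samples suffice, and their number is polynomial in the number of digits.

\begin{theorem}\label{thm:hp}
Under Assumption \ref{ass}, for each $\delta\in(0,1)$ there are constants $\sigma_0,C$ with the following property. Run \eqref{eq:hp} from $\mu_0=0$ with
\[
\beta=\tfrac34,\qquad \alpha_t=\tfrac12\sigma_t,\qquad
K=\lceil Cn^{d/H}\log n\rceil,\qquad N\ge C\eps^{-H}n\log n ,
\]
and stop at the first $T$ with $\sigma_T\le\eps$. For all sufficiently small $\eps$, we have $|\mu_T-x^*|\le\eps$ with probability at least $1-\delta$. The run uses $O(n^{1+d/H}\log n)$ evaluations.
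\end{theorem}

The proof has two parts. First, at every scale $r\in[\eps,1]$, all points within about $rn^{-1/H}$ of $x^*$ beat all points farther than $r$ from $x^*$ (Lemma \ref{lem:iso}). Second, the decay keeps the radius comparable to the current scale, so each batch hits this small ball, and the power then suppresses the distant samples. All proofs are in Appendix \ref{app:proofs}.

\section{Conclusion}
On rough Gaussian landscapes in fixed dimension, normalized power homotopy is exponentially cheaper, in the number of digits, than its fixed-radius version. It also reaches a maximizer that classical ascent runs almost surely miss. The exact exponent of $Q_k$ for $H<1/2$ without reuse remains open. Our bounds are not polynomial in $d$, so they do not explain the high-dimensional experiments of \cite{XuHP}.

\appendix
\section{Appendix}
\subsection{Summary of Guarantees under Assumption \ref{ass}}
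\begin{center}
\begin{tabular}{p{6.6cm}p{8cm}}
\toprule
Method & Locating $x^*$ to within $\eps$, with $d$ fixed\\
\midrule
Classical ascent run from radius $1$ to $\eps$ & Succeeds with probability $O(\eps^c)$\\
Normalized GS-PowerOpt & Needs at least $\eps^{-c}$ evaluations\\
Best $k$-radius method, $H\ge1/2$ & Costs $\eps^{-\theta/k+o(1)}$ evaluations\\
Normalized GS-PowerHP & Uses $O(n^{1+d/H}\log n)$ evaluations\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proof Details}\label{app:proofs}
Let $r_j:=2^{-j}$, and let $B(x,r)$ be the closed ball. For a function $\varphi$ and $j\ge0$, put
\[
\varphi_{z,j}(x):=r_j^H\varphi\big((x-z)/r_j\big).
\]
Let $s:=H+d/2$, and let $\|\cdot\|_s$ be the norm of the Sobolev space $W^{s,2}(\R^d)$. Decompositions of $f$ are understood modulo additive constants. The Cameron--Martin space $\cH$ of $X$ consists of the real functions
\[
h(x)=\int(e^{i\omega\cdot x}-1)u(\omega)S(\omega)\,d\omega,\qquad \|h\|_\cH^2=\int|u|^2S<\infty .
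\]
For $h\in W^{s,2}$ we have $u=(2\pi)^{-d}\hat h/S$, so $\|h\|_\cH\le C\|h\|_s$.

\subsubsection{Three properties of the landscape}

\begin{lemma}[Independent bumps]\label{lem:bump}
(a) For $\varphi\in W^{s,2}$, $\|\varphi_{z,j}\|_\cH\le C\|\varphi\|_s$. For $\varphi\in C_c^\infty$, $\|\sum_jc_j\varphi_{z,j}\|_\cH^2\le C_\varphi\sum_jc_j^2$.

(b) Suppose that finitely many elements $h_j$ of the Cameron--Martin space of a Gaussian field $g$ satisfy $\|\sum c_jh_j\|^2\le\lambda^{-2}\sum c_j^2$. Then, on an enlarged probability space, $g=g^\circ+\lambda\sum\xi_jh_j$, where $\xi$ is a standard Gaussian vector independent of $g^\circ$.
\end{lemma}
\begin{proof}
(a) A change of variables gives $\|\varphi_{z,j}\|_s\le\|\varphi\|_s$. For $\varphi\in C_c^\infty$ and $i\le j$,
\[
|\langle\varphi_{z,i},\varphi_{z,j}\rangle_\cH|
\le C(r_ir_j)^{H+d}\|\hat\varphi\|_\infty\int|\hat\varphi(r_i\omega)|(1+|\omega|)^{2s}d\omega
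\le C_\varphi(r_j/r_i)^{H+d}.
\]
So the Gram matrix has bounded absolute row sums.

(b) By duality, $\lambda^2\sum_j\langle h,h_j\rangle^2\le\|h\|^2$ for all $h$. Hence the covariance of $g$ minus $\lambda^2\sum h_j\otimes h_j$ is positive semidefinite, and it serves as the covariance of $g^\circ$.
\end{proof}

We measure roughness near $x$ at scale $r_j$ by
\[
A_j(x):=r_j^{-H}[f(x+r_j\,\cdot)],\qquad
[g]:=\sup_{y\ne y'}\frac{|g(y)-g(y')|}{|y-y'|^{H/2}(1+|y|+|y'|)^2}.
\]
Let $Y:=\sup_x|X(x)|/(1+|x|)$. From $f(x^*)\ge0$ we get $|x^*|\le Y+1$.

\begin{lemma}[Few rough scales]\label{lem:rough}
For every $h\in\cH$ and every $x$,
\begin{equation}\label{eq:besov}
\sum_{j\ge0}r_j^{-2H}[h(x+r_j\,\cdot)]^2\le C\|h\|_\cH^2 .
\end{equation}
There is a constant $C_1$ such that, with $R:=C_1\sqrt n$ and $\Sigma:=\sup_{|x|\le4R}\sum_{j=0}^{2n}A_j(x)^2$, we have $\E\Sigma\le Cn$, and the event $\cR:=\{Y+2\le R,\ \Sigma\le Cn\}$ has probability at least $1-\eps$.
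\end{lemma}
\begin{proof}
For $l\in\mathbb Z$, let $b_l$ be the $L^2(S)$ norm of $u$ on the shell $2^l\le|\omega|<2^{l+1}$. By Cauchy--Schwarz, the integral of $|u|S$ over this shell is at most $Cb_l2^{-lH}$. Therefore
\[
r_j^{-H}|h(x+r_jy)-h(x+r_jy')|\le C\sum_lb_l2^{(j-l)H}\min\{1,2^{l-j}|y-y'|\}.
\]
Use $\min\{1,t\}\le t^{H/2}$ for $l\ge j$ and $\min\{1,t\}\le t$ for $l<j$. This gives $r_j^{-H}[h(x+r_j\cdot)]\le C\sum_lb_l2^{-c|l-j|}$, and Young's inequality yields \eqref{eq:besov}. The same computation shows, for $\varphi\in C_c^\infty$, that
\begin{equation}\label{eq:cross}
r_j^{-H}[\varphi_{z,i}(z+r_j\,\cdot)]\le C_\varphi2^{-c|i-j|}.
\end{equation}

The field $r_j^{-H}X(x+r_j\cdot)$ has increment variances at most $C|y-y'|^{2H}$. By Kolmogorov's continuity theorem and scaling, its $H/2$-H\"older seminorm on $B(0,2^l)$ has $L^2$ norm at most $C2^{lH/2}$. Summing over $l\ge0$ gives $\E\, r_j^{-2H}[X(x+r_j\cdot)]^2\le C$ and $\E Y\le C$. By the Borell--TIS inequality, $Y$ has a Gaussian tail, which determines $C_1$.

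For fixed $x$, the seminorm $(\sum_{j\le2n}r_j^{-2H}[X(x+r_j\cdot)]^2)^{1/2}$ has mean at most $C\sqrt n$. By \eqref{eq:besov} and Borell--TIS, it exceeds its mean by $t$ with probability at most $e^{-ct^2}$. Take a union bound over an $r_{2n}$-net of $B(0,4R)$ with $e^{Cn}$ points. Moving $x$ by at most $r_j$ changes the $j$th seminorm by a factor at most $9$. Finally, the paraboloid contributes at most $2(1+|x|)r_j^{1-H}$ to $A_j(x)$, and the squares of these terms sum to $O(n)$.
\end{proof}

On $\cR$ we have $|x^*|\le R-1$ and
\begin{equation}\label{eq:holder}
|f(x+\sigma y)-f(x)|\le C\sqrt n\,\sigma^H(1+|y|)^3
\qquad(|x|\le4R,\ r_{2n}\le\sigma\le1,\ y\in\R^d).
\end{equation}
Tile $\R^d$ by a grid of closed cubes of diameter $r_{2n}$. The cubes that meet $B(0,R)$ are called \emph{cells}. There are at most $e^{Cn}$ cells, and each point lies in at most $2^d$ of them. Fix $C_2$ so large that a standard Gaussian vector $\xi$ of dimension at most $n+1$ satisfies
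\begin{equation}\label{eq:chi}
\#\{\text{cells}\}\cdot\Big(\P(|\xi|^2>C_2n)+\E(|\xi|^2-C_2n)_+\Big)\le\eps .
\end{equation}

\begin{lemma}[Isolation at every scale]\label{lem:iso}
Let $2\le p\le n$ be an integer. With probability at least $1-\eps-Cn2^{-pH}$,
\begin{equation}\label{eq:iso}
\min_{B(x^*,r_{j+p})}f\ \ge\ \sup_{|x-x^*|\ge r_j}f(x)+r_{j+p}^H
\qquad\text{for all }0\le j\le n .
\end{equation}
\end{lemma}
\begin{proof}
Take a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and to $0$ for $|y|\ge3/4$. For a cell $I$ with center $z$, Lemma \ref{lem:bump} gives $f=f^\circ+\lambda\sum_{j=0}^n\xi_j\varphi_{z,j}$ with a constant $\lambda>0$.

Fix $j$ and condition on everything except $\xi_j$. The bump $\varphi_{z,j}$ is constant and maximal on $B(z,r_j/2)\supset I$. Hence the event $\{x^*\in I\}$ has the form $\{\xi_j\ge a\}$. On this event, neither $x^*$ nor
\[
D_j:=f(x^*)-\min_{B(x^*,r_{j+p})}f
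\]
depends on $\xi_j$. The bump vanishes where $|x-x^*|\ge r_j$, so $f(x^*)-f(x)\ge\lambda(\xi_j-a)r_j^H$ there. Thus \eqref{eq:iso} can fail at $j$ only if
\[
\xi_j-a<\tau_j:=\frac{D_j+r_{j+p}^H}{\lambda r_j^H},
\qquad\text{and}\qquad
\tau_j\le C2^{-pH}\big(1+A_{j+p}(x^*)\big).
\]
The supremum of the standard normal density on $[a,\infty)$ equals $\E[(\xi_j)_+1_{\xi_j\ge a}]$. Therefore
\[
\P(x^*\in I,\ \text{failure at }j)\le\E[\tau_j(\xi_j)_+1_{x^*\in I}].
\]
The sum over $j$ is at most $C2^{-pH}\E[(n+\Sigma+|\xi|^2)1_{x^*\in I}]$. By Lemma \ref{lem:rough} and \eqref{eq:chi}, the sum over cells is at most $Cn2^{-pH}$. Finally, $x^*$ lies in no cell with probability at most $\eps$.
\end{proof}

\subsubsection{Convergence of GS-PowerHP}

\begin{proof}[Proof of Theorem \ref{thm:hp}]
Choose $\sigma_0$ with $\P(|x^*|>\sigma_0)\le\delta/3$. Choose $p$ with $2^{pH}$ of order $n/\delta$, so that \eqref{eq:iso} fails with probability at most $\delta/3$. Fix an $f$ outside these two events. We show by induction that $|\mu_t-x^*|\le\sigma_t$, with failure probability at most $2n^{-2}$ per step. Since $T=O(n)$, this suffices.

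Let $t<T$, and let $j\ge0$ be the least index with $r_j\le\sigma_t/16$. Then $j\le n$ and $r_j\ge c\sigma_t$. Each sample falls in $B(x^*,r_{j+p})$ with probability at least $c2^{-pd}\ge cn^{-d/H}$. By the choice of $K$, some sample does so, except with probability $n^{-2}$. By Markov's inequality, $\sum_i|x_i-x^*|\le Cn^2K\sigma_t$, except with probability $n^{-2}$.

Let $m$ be the average of the samples with weights proportional to $e^{Nf(x_i)}$. By \eqref{eq:iso}, each sample outside $B(x^*,r_j)$ has normalized weight at most $\exp(-Nr_{n+p}^H)$. Since $r_{n+p}^H\ge c\eps^H/n$, the choice of $N$ gives
\[
|m-x^*|\le r_j+Cn^2K\sigma_t\exp(-Nr_{n+p}^H)\le\sigma_t/8 .
\]
The update moves a distance $\sigma_t/2$ in the direction of $m-\mu_t$, and $|m-\mu_t|\le9\sigma_t/8$. Hence $|\mu_{t+1}-m|\le5\sigma_t/8$, and $|\mu_{t+1}-x^*|\le3\sigma_t/4=\sigma_{t+1}$.
\end{proof}

\subsubsection{The number of radii}

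The next lemma modifies a bump slightly so that a family of small batches cannot detect it. Fix $y_0$ with $|y_0|=2$. Fix a smooth $\varphi:\R^d\to[0,1]$ supported in $\{1<|y|<4\}$, with $\varphi(y_0)=1$. Fix a smooth $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$.

\begin{lemma}[Flattening]\label{lem:flat}
Let $P_1,P_2,\dots$ be at most $Q$ finite sets of diameter at most $\varrho\in(0,1]$, and suppose $Q\varrho^\gamma\le c$. There is a continuous function $\chi$ that is constant on each $P_i$, vanishes outside the support of $\varphi$, and satisfies
\[
\chi(y_0)=1,\qquad\|\chi-\psi\circ\varphi\|_s^2\le CQ\varrho^\gamma .
\]
\end{lemma}
\begin{proof}
Fourier inversion in polar coordinates gives $\varphi(x)=\int_{\mathbb S^{d-1}}\varphi_v(v\cdot x)\,dv$, where
\[
\varphi_v(t)=\frac1{2(2\pi)^d}\int_\R\hat\varphi(\nu v)|\nu|^{d-1}e^{i\nu t}d\nu .
\]
These functions are real, and their derivatives are bounded uniformly in $v$. Let $E_v$ be the union of the intervals $\operatorname{conv}(v\cdot P_i)$, and define
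\[
u_v(t):=\varphi_v'(t)\big(1-\operatorname{dist}(t,E_v)/\varrho\big)_+,\qquad
e(x):=\int_{\mathbb S^{d-1}}\int_0^{v\cdot x}u_v(t)\,dt\,dv .
\]
Since $u_v=\varphi_v'$ on $E_v$, the function $\varphi-e$ is constant on each $P_i$. The support of $u_v$ has measure at most $3Q\varrho$, so
\[
\|e\|_\infty+\|u_v\|_{L^1}+\|u_v\|_{L^2}^2+\varrho^2\|u_v'\|_{L^2}^2\le CQ\varrho .
\]
The high-frequency part of $e$ is
\[
e^{\rm hi}(x):=\frac1{2\pi}\int_{\mathbb S^{d-1}}\int_{|\nu|>1}\frac{\hat u_v(\nu)}{i\nu}e^{i\nu v\cdot x}\,d\nu\,dv .
\]
Plancherel's theorem in polar coordinates gives
\[
\|e^{\rm hi}\|_s^2\le C\int_{\mathbb S^{d-1}}\int_{|\nu|>1}|\hat u_v(\nu)|^2|\nu|^{2H-1}d\nu\,dv\le CQ\varrho^\gamma .
\]
In the last step we used $|\nu|^{2H-1}\le1$ if $H\le1/2$, and $|\nu|^{2H-1}\le\varrho^{1-2H}(1+\varrho^2\nu^2)$ otherwise.

Every partial derivative of $e-e^{\rm hi}$ of positive order is bounded by $CQ\varrho$, because $|\hat u_v|\le CQ\varrho$. The function itself is bounded by $\|e\|_\infty+C\|e^{\rm hi}\|_s$. Fix $\zeta\in C_c^\infty$ with values in $[0,1]$, equal to $1$ on the support of $\varphi$. It follows that $\|\zeta e\|_s^2\le CQ\varrho^\gamma$.

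For small $c$ we have $|e|\le1/3$. Then $\chi:=\psi\circ(\varphi-e)=\psi\circ(\varphi-\zeta e)$ has the stated pointwise properties. Since $s>d/2$, composition with a smooth function that vanishes near $0$ is Lipschitz on bounded subsets of $W^{s,2}$ \cite[Section 2.8]{BCD}. This gives the norm bound.
\end{proof}

\begin{proposition}\label{prop:lower}
Consider a $k$-radius method, with or without reuse, that makes at most $Q\ge1$ evaluations. If $\Lambda\ge n^{4/\gamma}$ and $(\Lambda^3Q^{1/\theta_-})^k\le\eps^{-(1-\eta)}$, then
\[
\P(|\hat x-x^*|\le\eps)\le C\Lambda^{-d}+C\eps^c .
\]
\end{proposition}
\begin{proof}
The proof has three parts: (1) many scales are far from all radii used; (2) the posterior contains an independent bump at each such scale; (3) one of these bumps is likely to beat the output.

\emph{Part (1).} Let $J$ be the set of even $j\ge0$ such that $r_j\ge\eps$ and
\[
r_j\notin[\sigma Q^{-1/d}/\Lambda,\ \sigma Q^{1/\gamma}\Lambda]\quad\text{for every radius $\sigma$ used}.
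\]
Each radius excludes at most $\frac12\log_2(\Lambda^3Q^{1/\theta_-})$ even indices. Hence $|J|\ge\frac\eta2\log_2(1/\eps)$.

Given $f$ and the past, a sample drawn with radius $\sigma$ has density at most $\sigma^{-d}$. Also $Q\le1/\eps$, since $\theta_-<1$. So, except with probability $C\Lambda^{-d}+\eps$, every sample $x$ drawn in a query $(\mu,\sigma,K)$ satisfies
\[
|x-x^*|>5\sigma Q^{-1/d}/\Lambda\qquad\text{and}\qquad|x-\mu|\le n\sigma .
\]
Put $\varrho:=2nQ^{-1/\gamma}/\Lambda$, so that $Q\varrho^\gamma\le n^{-2}$. If the displayed inequalities hold and $|\hat x-x^*|\le\eps$, then
\begin{equation}\label{eq:design}
\text{for each $j\in J$, every batch misses $B(\hat x,4r_j)$ or has diameter at most $\varrho r_j$.}
\end{equation}
This remains true with reuse, because a reused center is a sample of the same radius. Both $J$ and property \eqref{eq:design} are determined by the transcript, in which we include the internal randomness of the method.

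\emph{Part (2).} Fix a transcript satisfying \eqref{eq:design}. The sample points depend on $f$ only through earlier answers. Hence the conditional law of $f$ is the prior conditioned on the observed differences at these fixed points. It is Gaussian. Its Cameron--Martin space is the subspace of $\cH$ of functions that are constant on each batch.

For $j\in J$, rescale by $x\mapsto(x-\hat x)/r_j$ and apply Lemma \ref{lem:flat} to the batches of diameter at most $\varrho r_j$. Call the result $\chi^j$, and set $h_j:=(\chi^j)_{\hat x,j}$. This function is constant on the small batches and zero on the others. By Lemma \ref{lem:bump}(a),
\[
\Big\|\sum_{j\in J}c_jh_j\Big\|_\cH
\le\Big\|\sum_{j\in J}c_j(\psi\circ\varphi)_{\hat x,j}\Big\|_\cH+\frac Cn\sum_{j\in J}|c_j|
\le C\Big(\sum_{j\in J}c_j^2\Big)^{1/2}.
\]
By Lemma \ref{lem:bump}(b), under the conditional law $f=f^\circ+\lambda\sum_{j\in J}\xi_jh_j$ with a constant $\lambda>0$.

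\emph{Part (3).} The $h_j$ have disjoint supports and vanish on $B(\hat x,\eps)$. At $y_j^+:=\hat x+r_jy_0$ we have $h_j(y_j^+)=r_j^H$. If $|\hat x-x^*|\le\eps$, then $f(y_j^+)\le\max_{B(\hat x,\eps)}f$. Equivalently,
\[
\xi_j\le a_j:=\frac{\max_{B(\hat x,\eps)}f^\circ-f^\circ(y_j^+)}{\lambda r_j^H}\qquad\text{for all }j\in J .
\]
Moreover $a_j-\xi_j\le CA_j(\hat x)$. If in addition $\cR$ holds and $|\xi|^2\le C_2n$, then $\sum_{j\in J}a_j^2\le Cn$.

This last inequality is a property of $f^\circ$ alone. Since $|J|\ge cn$, it forces $a_j\le C$ for at least half of the indices in $J$. Given such an $f^\circ$, the probability that $\xi_j\le a_j$ for all $j\in J$ is at most $(1-c)^{|J|/2}\le\eps^c$. By \eqref{eq:chi}, the conditional probability of $\cR\cap\{|\hat x-x^*|\le\eps\}$ is therefore at most $\eps+\eps^c$. Average over transcripts and add $\P(\cR^c)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radii}]
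\emph{Lower bound.} Take $\Lambda=n^{4/\gamma}$ in Proposition \ref{prop:lower}. Success with probability $1/2$ forces $Q>n^{-12\theta_-/\gamma}\eps^{-(1-\eta)\theta_-/k}$, and $\theta_-\le\gamma$.

\emph{Upper bound.} Fix $f$ satisfying $\cR$ and \eqref{eq:iso}, with $2^{pH}$ of order $n^2$. This excludes probability $O(1/n)$. Stage $j$ receives a point $z$ with $|z-x^*|\le r$ and returns a point within $r_j$ of $x^*$. Here $(z,r)=(0,R)$ for $j=0$, and $r=2r_j$ afterwards. We stop at the first $j$ with $r_j\le\eps$.

We claim that stage $j$ can be carried out with any single radius $\sigma\in[\eps,1]$, with failure probability at most $n^{-2}$, at cost
\begin{equation}\label{eq:stage}
n^C\big((\sigma/r_j)^d+(r_j/\sigma)^{2-2H}\big).
\end{equation}
Put $\rho:=r_{j+p}$, so that $r/\rho\le n^C$. If $\sigma\ge r$, query one batch of $C(\sigma/\rho)^d\log n$ points around $z$. It meets $B(x^*,\rho)$ with the required probability, and by \eqref{eq:iso} we may return its best point.

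If $\sigma<r$, take a $\rho$-net of $B(z,r)$ with at most $n^C$ points. By \eqref{eq:iso}, it suffices to estimate
\[
f(y)-f_\sigma(z)=\big(f(y)-f_\sigma(y)\big)+\big(f_\sigma(y)-f_\sigma(z)\big)
\]
to within $\rho^H/3$ at each net point $y$, and to return the point with the largest estimate.

For the first term, query a batch of $n^C$ points around $y$. Use the value at the sample nearest to $y$ minus the batch mean, which depends only on differences. Except with probability $e^{-n}$, that sample is within $\rho n^{-1/H}$ of $y$. By \eqref{eq:holder}, its value is then within $C\rho^H/\sqrt n$ of $f(y)$. Also by \eqref{eq:holder}, each term of the batch mean has variance at most $Cn\sigma^{2H}\le n^C\rho^{2H}$.

For the second term, choose $\mu$ uniformly on the segment $[z,y]$ and query a batch $x_1,x_2$ around it. The variable
\[
\sigma^{-2}\big(f(x_1)-f(x_2)\big)\langle x_1-\mu,\,y-z\rangle
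\]
has mean $\E\langle\nabla f_\sigma(\mu),y-z\rangle=f_\sigma(y)-f_\sigma(z)$. By \eqref{eq:holder}, its second moment is at most $Cn\sigma^{2H-2}r^2$. Average $n^C(r/\sigma)^{2-2H}$ independent copies. Chebyshev's inequality for the two averages and a union bound over the net prove the claim.

Now let $q:=\eps^{-\theta/k}$, and use the radii $\sigma^{(i)}:=\eps^{(i-1)/k}q^{-1/(2-2H)}$ for $1\le i\le k$. The intervals
\[
[\sigma^{(i)}q^{-1/d},\ \sigma^{(i)}q^{1/(2-2H)}]=[\eps^{i/k},\eps^{(i-1)/k}]
\]
cover $[\eps,1]$, and every stage has $r_j\in(\eps/2,1]$. By \eqref{eq:stage}, each of the $O(n)$ stages costs at most $n^Cq$.

\emph{Upper bound with reuse.} When $\sigma<r$, there is a second way to evaluate a net point $y$. Start from one sample $x_0$ drawn around $z$, common to all $y$. Except with probability $e^{-n}$, it lies within $n\sigma$ of $z$. Repeatedly query $n^C$ points around the current sample and move to the one nearest to $y$. Except with probability $e^{-n^2}$ per step, the distance drops by $\sigma/2$ if it exceeds $\sigma$, and falls below $\rho n^{-1/H}$ otherwise. The observed differences add up to the value at the final sample minus $f(x_0)$. This costs $n^Cr/\sigma$. So $2-2H$ may be replaced by $\gamma$ in \eqref{eq:stage} and in the choice of radii.
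\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:radii}]
Parts 1 and 2 follow directly from Theorem \ref{thm:radii}. For part 3, apply Proposition \ref{prop:lower} with $k=1$, $\eta=1/4$, $Q=\eps^{-\theta_-/2}$ and $\Lambda=\eps^{-1/12}$ to the method that outputs $\mu_t$. Each iterate produced within this budget succeeds with probability at most $C\eps^{c'}$, for some $c'>0$. A union bound gives the claim with $c=\min\{c',\theta_-\}/2$.
\end{proof}

\subsubsection{The power}

Fix a smooth $\varphi^0:\R^d\to[-10,0]$ supported in $\{|y|<4\}$ and equal to $|y|^2-10$ on $B(0,3)$. For $\kappa\in(0,1/4)$, let $\varphi$ now denote $\varphi^0$ times a smooth $[0,1]$-valued function that is $0$ on $B(0,\kappa)$ and $1$ outside $B(0,2\kappa)$. Thus $\varphi$ is a bowl with a thin central spike. A subscript $\tau$ denotes Gaussian smoothing at radius $\tau$.

\begin{lemma}[Trap]\label{lem:trap}
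There are constants $\tau_0,\kappa,c_0\in(0,1)$ and $M_0\ge1$ with the following property. Let $g=M\varphi+g^\circ$ be nonpositive and vanish at some point of $B(0,1)$. Suppose that $M\ge M_0(1+[g^\circ])$ and $0\le\tilde NM\le c_0$. Consider an ascent run for $g$ with power $\tilde N$ and initial radius larger than $\tau_0$. Then none of its iterates with radius at most $\tau_0$ lies in $B(0,1)$.
\end{lemma}
\begin{proof}
Let $G:=(e^{\tilde Ng}-1)/(\tilde NM)$, or $G:=g/M$ if $\tilde N=0$. The surrogate at radius $\tau$ is an increasing affine function of $G_\tau$. We have $[g]\le C_\kappa M$, and hence $|g(y)|\le C_\kappa M(1+|y|)^3$. Since $|e^{\tilde Nv}-1|\le\tilde N|v|$ for $v\le0$, the function $w:=G-\varphi$ satisfies
\[
|w(y)-w(y')|\le\iota\,|y-y'|^{H/2}(1+|y|+|y'|)^5,\qquad \iota:=M_0^{-1}+C_\kappa c_0 .
\]
Write $G=\varphi^0+(\varphi-\varphi^0)+w$. The middle term is bounded by $10$ and supported in $B(0,2\kappa)$. Also
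\[
\partial_\tau w_\tau(y)=\tau^{-1}\E\big[(w(y+\tau Z)-w(y))(|Z|^2-d)\big].
\]
So for $1\le|y|\le2$ and $\tau\le1$,
\[
|\partial_\tau G_\tau(y)|\le C\big(\tau+\kappa^d+\iota\tau^{H/2-1}\big),
\]
with $C$ independent of $\kappa$. For small $\tau_0$ we have $\Delta\varphi^0_\tau\ge d$ on $B(0,2)$ whenever $\tau\le\tau_0$. For $\tau\in[\beta\tau_0,\tau_0]$, the other two terms change the Laplacian there by at most $C_{\tau_0}(\kappa^d+\iota)$. Choose first $\tau_0$, then $\kappa$, then $\iota$ small. We obtain:
\begin{enumerate}
\item[(i)] $\Delta G_\tau>0$ on $B(0,2)$ for $\tau\in[\beta\tau_0,\tau_0]$;
\item[(ii)] $\int_0^{\tau_0}\sup_{1\le|y|\le2}|\partial_\tau G_\tau(y)|\,d\tau\le1/2$;
\item[(iii)] $G(y')\le G(y)-2$ whenever $|y|=2$ and $|y'|=1$.
\end{enumerate}

The first radius of the run that is at most $\tau_0$ lies in $[\beta\tau_0,\tau_0]$. Its iterate is a local maximizer, so by (i) it lies outside $B(0,2)$. Suppose that a later iterate lies in $B(0,1)$. Then the concatenated ascent paths contain a piece that stays in $\{1\le|y|\le2\}$ and runs from some $y$ with $|y|=2$ to some $y'$ with $|y'|=1$.

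Let $\tau\ge\tau'$ be the radii at its two ends. Along this piece the smoothed value can drop only when the radius changes. These drops, together with the passage from $G_{\tau'}(y')$ to $G(y')$, total at most $1/2$ by (ii). Also $G_\tau(y)\ge G(y)-1/2$. Hence $G(y')\ge G(y)-1$, which contradicts (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
\emph{Part 1.} Fix an integer $D$ with $4\cdot2^{-D}<\kappa$. Let $J$ be the set of multiples $j$ of $D$ with $\eps^{1-\eta/4}\le r_j\le\eps^{1-\eta/2}$. Then $|J|\ge cn$. For a cell $I$ with center $z$, Lemma \ref{lem:bump} gives
\[
f=f^\circ+\lambda\sum_{j\in J}\xi_j\varphi_{z,j}.
\]
These bumps are nonpositive, have disjoint supports, and vanish on $I$. Given $f^\circ$, the event $\{x^*\in I\}$ is therefore empty or of the form $\bigcap_j\{\xi_j\ge a_j\}$. Conditionally on $f^\circ$ and on this event, the $\xi_j$ are independent normal variables truncated from below. Write $\P'$ and $\E'$ for this law. Then $\E'|\xi_j|\le1+(a_j)_+$.

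Let $A_j^\circ:=r_j^{-H}[f^\circ(z+r_j\cdot)]$. With the constants of \eqref{eq:cross}, define
\[
L_j:=A_j^\circ+\lambda C_\varphi\sum_{i\in J\setminus\{j\}}2^{-c|i-j|}|\xi_i|,\qquad
\Gamma:=\sum_{j\in J}\min\big\{1,\ (\lambda\xi_j-M_0(1+L_j))_+\big\}.
\]

Suppose that $x^*\in I$, $|\xi|^2\le C_2n$ and $\Gamma>0$. Pick $j$ with a positive summand, and set
\[
g(y):=r_j^{-H}\big(f(z+r_jy)-f(x^*)\big),\qquad M:=\lambda\xi_j,\qquad\tilde N:=Nr_j^H .
\]
Then $g\le0$, and $g$ vanishes at a point of $B(0,1)$. By \eqref{eq:cross}, $[g-M\varphi]\le L_j$. For every admissible power, $\tilde NM\le C\eps^{\eta H/2}\sqrt n\le c_0$. Moreover $\sigma_0>\tau_0r_j\ge\eps$ and $B(x^*,\eps)\subset B(z,r_j)$. An ascent run for $f$ rescales to one for $g$, so Lemma \ref{lem:trap} gives the conclusion of part 1.

It remains to show that $\Gamma=0$ is unlikely. If $\cR$ holds, $x^*\in I$ and $|\xi|^2\le C_2n$, then \eqref{eq:besov} and $a_j\le\xi_j$ give
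\[
\sum_{j\in J}\big((A_j^\circ)^2+(a_j)_+^2\big)\le Cn .
\]
This is a property of $f^\circ$, and we fix an $f^\circ$ that has it. By Young's inequality, $\sum_j(\E'L_j)^2\le Cn$. So $\E'L_j\le C$ for at least half of the indices in $J$, and for these $\P'(L_j\le2C)\ge1/2$. Under $\P'$, the variable $\xi_j$ is independent of $L_j$ and stochastically dominates a standard normal variable. Hence $\E'\Gamma\ge cn$.

The partial derivatives of $\Gamma$ are bounded, so $\Gamma$ is $C\sqrt n$-Lipschitz in $\xi$. A standard Gaussian measure conditioned on a convex set is strongly log-concave, so it satisfies the Gaussian concentration inequality for Lipschitz functions \cite{Ledoux}. Thus $\P'(\Gamma=0)\le e^{-cn}$. Multiply by $\P(x^*\in I\mid f^\circ)$, take expectations, and sum over cells. Adding the exceptional events of Lemma \ref{lem:rough} and \eqref{eq:chi}, the total failure probability is at most $2^de^{-cn}+2\eps$.

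\emph{Part 2.} Assume $\cR$ and \eqref{eq:iso}, with $2^{pH}$ of order $n^2$. Let $\pi$ be the probability measure with density proportional to $e^{Nf}$. Let $m:=\min_{B(x^*,r_{n+p})}f$, which is at least $-C\sqrt n$ by \eqref{eq:holder}. We have $f(x)\le R(1+|x|)-|x|^2$ and $(N-1)r_{n+p}^H\ge cn^4$. Therefore
\[
\int_{|x-x^*|>r_n}(1+|x-x^*|)\,d\pi
\le Cr_{n+p}^{-d}\,e^{-(N-1)r_{n+p}^H}\int(1+|x-x^*|)e^{f(x)-m}dx\le e^{-n^3}.
\]
The surrogate is proportional to $V_\sigma(\mu):=\int e^{-|x-\mu|^2/(2\sigma^2)}d\pi(x)$. Up to and including the first radius at most $\eps$, we have $\sigma_t\ge\beta\eps$.

Suppose that $|\mu_{t-1}-x^*|\le n\sigma_t/2$, which holds for $t=1$. Then $V_{\sigma_t}(\mu_t)\ge V_{\sigma_t}(\mu_{t-1})\ge e^{-n^2}$. Since $\mu_t$ is a critical point, it is the mean of $\pi$ reweighted by the Gaussian factor. Hence
\[
|\mu_t-x^*|\le r_n+e^{n^2-n^3}\le\eps .
\]
This also gives the hypothesis for the next step.
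\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:as}]
A run that converges to $x^*$ violates Theorem \ref{thm:power}(1), with $\eta=1/2$, at $\eps=2^{-l}$ for every sufficiently large $l$. By the Borel--Cantelli lemma, almost surely no such run exists.
\end{proof}

\end{document}
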